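# A Short Proof of the Performance Guarantee for Online Modified Greedy Storage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the Online Modified Greedy (OMG) algorithm of Qin, Chow, Yang and Rajagopal for operating a lossy storage under random demand and prices. Their main theorem says that OMG respects the storage limits and that its average cost is within an explicit constant of the optimum. We give a short, self-contained proof. A competing policy is run on an independent copy of the disturbances, and every period of OMG is compared with every period of the competitor. Averaging this one inequality gives the theorem, with no relaxed control problem and no existence theorem for stationary policies. The same computation covers finite horizons and clairvoyant competitors, and it reduces the dissipation term of the bound by a factor of at least four.

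## I. Introduction

A storage device lets its operator move energy from cheap periods to expensive ones, but each decision must be made before future prices and demand are known. The OMG algorithm of Qin, Chow, Yang and Rajagopal [1] handles this uncertainty by adding to the current cost a linear term that depends on the storage level. The main result of [1], Theorem 1 there, shows that this rule is feasible and bounds its sub-optimality, even when stored energy dissipates over time.

Guarantees of this kind have been obtained in two ways. The first is Lyapunov optimization [2], applied to storage in [3], [4]. One relaxes the storage limits to a time-average constraint, invokes the existence of an optimal randomized policy that depends only on the current disturbance [2, Theorem 4.5], and inserts that policy into a drift inequality. This is the route of [1] and of the later treatment of leaky batteries in [5]. Both import the existence theorem without proving it. Its proof uses convexity of the set of achievable expectations, together with a compactness argument.

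The second way treats the queue or inventory level as a Lagrange multiplier [6], [7]. For budgeted allocation, Balseiro, Lu and Mirrokni [8] bound the hindsight optimum by weak duality, pass to an averaged multiplier using convexity of the dual function, and apply a regret bound for the multiplier updates. Their resources are only consumed, so their theorem does not cover two-sided storage limits or dissipation.

The aim of this paper is to derive the theorem of [1] directly from the definition of the algorithm. There are three contributions. First, we replace the relaxation and the existence theorem by a single comparison between two independent runs. Second, we replace the structural lemma and the three-case induction for feasibility by one observation: an action that leaves the storage interval cannot be a minimizer. Third, we obtain a smaller constant by keeping a term that the original proof discards.

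Several ingredients are borrowed. The shifted state and the expansion of its square are those of [1]–[4]. Our comparison inequality is weak duality, as used in [8], written as a coupling. Independent copies are an old device, familiar as the "ghost sample" of learning theory, and an algorithm and its benchmark have been run on independent sample paths in online matching [9, Section 4.2]. What we add is the comparison over all pairs of periods, which lets the two storage trajectories telescope separately. No cited result is used in the proofs.

Section II describes the model, and Section III states the algorithm and its guarantee. Section IV compares the old and new constants, and Section V concludes. The complete proof is in Appendix A.

## II. Problem Formulation

We use the model and, as far as possible, the notation of [1].

### A. Generalized Storage

The storage level $s_t$ must stay in $\mathcal S=[S^{\min},S^{\max}]$. The operation $u_t$ is chosen from $\mathcal U=[U^{\min},U^{\max}]$, where $U^{\min}\le 0\le U^{\max}$. Starting from a given $s_1\in\mathcal S$,

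$$
s_{t+1}=\lambda s_t+u_t,\qquad \lambda\in(0,1]. \tag{1}
$$

The parameters obey the feasibility condition of [1, Definition 1]:

$$
\lambda S^{\max}+U^{\min}\le S^{\max},\qquad \lambda S^{\min}+U^{\max}\ge S^{\min}. \tag{2}
$$

The controllability condition in that definition will not be needed.

### B. System Model and Cost Functions

In period $t$ the operator observes the disturbance $\xi_t=(\delta_t,p_t)$, consisting of an energy imbalance and a price. The operator then chooses $u_t\in\mathcal U$ and an inflow $f_t$ from a compact set $\mathcal F$, and pays

$$
g_t=g(u_t,f_t,\xi_t).
$$

Charging and discharging losses are included in $g$. We assume that two constants $\underline Dg$ and $\overline Dg$ bound the slopes of $g$ in its first argument:

$$
\underline Dg\le\frac{g(v,f,\xi)-g(u,f,\xi)}{v-u}\le\overline Dg
\qquad\text{for all } u<v \text{ in }\mathcal U \text{ and all } f,\xi. \tag{3}
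$$

In [1], $g$ is convex in $u$ with subgradients in $[\underline Dg,\overline Dg]$. This implies (3), because the quotient lies between a subgradient at $u$ and a subgradient at $v$. Convexity has no other role.

### C. Optimal Storage Operation Problem

A policy $\pi$, possibly randomized, is *feasible* if $s_t\in\mathcal S$, $u_t\in\mathcal U$ and $f_t\in\mathcal F$ for all $t$. It is *causal* if its action in period $t$ uses no disturbance later than $\xi_t$. Put

$$
J_T(\pi)=\frac1T\sum_{t=1}^T\mathbb E[g_t],\qquad J(\pi)=\limsup_{T\to\infty}J_T(\pi).
$$

The optimal cost $J^\star$ is the infimum of $J(\pi)$ over feasible causal policies. We do not assume that the infimum is attained or that the averages converge.

## III. The Online Modified Greedy Algorithm

### A. Algorithm

**Offline Phase.** Fix a weight $W>0$ and a shift $\Gamma$ such that

$$
U^{\max}-S^{\max}-W\underline Dg\;\le\;\lambda\Gamma\;\le\;U^{\min}-S^{\min}-W\overline Dg. \tag{4}
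$$

This is the condition $\Gamma^{\min}\le\Gamma\le\Gamma^{\max}$ of [1]. The interval in (4) is nonempty exactly when

$$
W(\overline Dg-\underline Dg)\le(S^{\max}-S^{\min})-(U^{\max}-U^{\min}),
$$

which is the condition $W\le W^{\max}$ there. The "frequent acting" assumption of [1] says that the right side is positive, so that admissible pairs exist.

**Online Phase.** After observing $\xi_t$, choose

$$
(u_t,f_t)\in\operatorname*{arg\,min}_{u\in\mathcal U,\;f\in\mathcal F}\;\big\{\lambda(s_t+\Gamma)u+Wg(u,f,\xi_t)\big\}. \tag{5}
$$

Ties may be broken by any causal rule. We call the resulting policy $\pi^{\rm ol}$. As is implicit in [1], the minimum is assumed to be attained, all functions and policies to be measurable, and the stage costs to be integrable.

### B. Analysis of the Algorithm Performance

**Assumption 1.** The pairs $\xi_1,\xi_2,\dots$ are independent and identically distributed, and the function $g$ is the same in every period.

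This is the i.i.d. setting of [1], spelled out. The notation there also permits a cost function that changes with $t$, but the proof rests on a stationary policy whose expected cost is the same in all periods [1, Lemma 2]. The companion paper [10] states the hypothesis as we do. Appendix B shows that the bound is false under the looser reading.

**Theorem 1 (Performance; [1, Theorem 1]).** *Let Assumption 1 hold, and let $W>0$ and $\Gamma$ satisfy (4). Then $\pi^{\rm ol}$ is feasible and*

$$
J^\star\le J(\pi^{\rm ol})\le J^\star+M/W, \tag{6}
$$

*where*

$$
\begin{aligned}
M&=M^u+\lambda(1-\lambda)M^s,\\
M^u&=\tfrac12\max\big\{(U^{\min}+(1-\lambda)\Gamma)^2,\ (U^{\max}+(1-\lambda)\Gamma)^2\big\},\\
M^s&=\max\big\{(S^{\min}+\Gamma)^2,\ (S^{\max}+\Gamma)^2\big\}.
\end{aligned}
$$

**Remark 1 (Idea of the Proof).** One would like to substitute a competitor's action into (5). This produces the product of the OMG level and the competitor's operation. The product does not telescope when both factors carry the same time index, and [1] introduces the stationary policy in order to control it. But if the competitor runs on its own copy of the disturbances, its action from *any* period $\tau$ can be tested against the OMG level from period $t$. With $t$ held fixed, the level is a common factor and the sum over $\tau$ telescopes.

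The proof gives the following stronger statement with one extra line.

**Corollary 1 (Finite Horizon and a Smaller Constant).** *Under the hypotheses of Theorem 1, let $\pi$ be any feasible policy, causal or not. For every $T\ge1$,*

$$
J_T(\pi^{\rm ol})\le J_T(\pi)+\frac{\widetilde M}{W}+\frac{5M^s}{2WT},
\qquad
\widetilde M=M^u+\frac{\lambda^2(1-\lambda)}{2(1+\lambda)}M^s. \tag{7}
$$

*In particular, (6) holds with $\widetilde M$ in place of $M$.*

**Remark 2 (Comparison with Earlier Bounds).** The coefficient of $M^s$ in $\widetilde M$ is that in $M$ multiplied by $\lambda/(2+2\lambda)\le 1/4$. An $O(1/T)$ correction relative to the infinite-horizon optimum is noted in [1], and a long-run bound against clairvoyant policies is stated for a related model in [5]. Inequality (7) compares OMG with a clairvoyant policy over the same finite horizon.

## IV. Numerical Comparison

We evaluate both bounds on an instance from the scaling example of [1]: $\mathcal S=[0,1]$, $\mathcal U=[-0.1,0.1]$ and $\overline Dg=-\underline Dg=1$. The largest admissible weight is $W=0.4$, for which (4) forces $\Gamma=-1/(2\lambda)$.

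| $\lambda$ | $M/W$ (Theorem 1) | $\widetilde M/W$ (Corollary 1) |
|---|---|---|
| 1.00 | 0.0125 | 0.0125 |
| 0.95 | 0.0528 | 0.0280 |
| 0.90 | 0.0997 | 0.0467 |

In the two lossy cases, the interval known to contain $J^\star$ is roughly halved, with no change to the algorithm.

## V. Conclusion

The guarantee for OMG follows from the minimizing property of its action, an independent copy of the disturbances, and two telescoping sums. Two questions are left open. i) We do not know the best possible constant in (7). ii) The comparison uses independence across periods, so it does not cover the separate Markov extension in [1, Appendix B]. A version that compares regeneration cycles instead of single periods would be of interest.

## Appendix A. Proofs

**Proof of Theorem 1, Feasibility.** It suffices to show that $s_t\in\mathcal S$ implies $s_{t+1}\in\mathcal S$.

Suppose that $\lambda s_t+u_t>S^{\max}$. Then $u_t>U^{\min}$ by (2). Also $\lambda s_t>S^{\max}-U^{\max}$, so (4) gives $\lambda(s_t+\Gamma)+W\underline Dg>0$. By (3), the objective in (5) is then strictly increasing in $u$. Lowering $u_t$ while keeping $f_t$ would reduce it, a contradiction.

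Symmetrically, $\lambda s_t+u_t<S^{\min}$ gives $u_t<U^{\max}$ and $\lambda(s_t+\Gamma)+W\overline Dg<0$, so raising $u_t$ would reduce the objective. ∎

**Proof of Theorem 1, Performance.** Since $\pi^{\rm ol}$ is feasible and causal, $J^\star\le J(\pi^{\rm ol})$. For the upper bound, put $x_t=s_t+\Gamma$ and $w_t=u_t+(1-\lambda)\Gamma$. Along every feasible trajectory,

$$
x_{t+1}=\lambda x_t+w_t,\qquad x_t^2\le M^s,\qquad \tfrac12w_t^2\le M^u. \tag{8}
$$

Let unprimed symbols refer to OMG. Run any feasible policy $\pi$ on an independent copy $(\xi'_\tau)$ of the disturbances, with independent randomization, and mark its variables with primes. We claim that for all $t$ and $\tau$,

$$
\mathbb E\big[Wg_t+\lambda x_tw_t\big]\le\mathbb E\big[Wg'_\tau+\lambda x_tw'_\tau\big]. \tag{9}
$$

Indeed, let

$$
m(x,\xi)=\min_{u\in\mathcal U,\,f\in\mathcal F}\big\{Wg(u,f,\xi)+\lambda x\,(u+(1-\lambda)\Gamma)\big\}.
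$$

The left bracket in (9) equals $m(x_t,\xi_t)$ by (5). The right bracket is at least $m(x_t,\xi'_\tau)$. Each of $\xi_t$ and $\xi'_\tau$ is independent of $x_t$, and the two have the same law. Hence $m(x_t,\xi_t)$ and $m(x_t,\xi'_\tau)$ have the same mean, which proves (9).

By (8), and since $0<\lambda\le1$ and $x_tx'_\tau\le M^s$,

$$
\lambda x_tw_t=\tfrac12\big(x_{t+1}^2-\lambda^2x_t^2-w_t^2\big)\ \ge\ \tfrac12\big(x_{t+1}^2-x_t^2\big)-M^u, \tag{10}
$$

$$
\lambda x_tw'_\tau=\lambda x_t\big(x'_{\tau+1}-\lambda x'_\tau\big)\ \le\ \lambda x_t\big(x'_{\tau+1}-x'_\tau\big)+\lambda(1-\lambda)M^s. \tag{11}
$$

Insert these into (9) and average over all $T^2$ pairs $1\le t,\tau\le T$. The difference in (10) telescopes in $t$, and the difference in (11) telescopes in $\tau$. With $\bar x=\frac1T\sum_{t=1}^T x_t$, we obtain

$$
\begin{aligned}
W\big(J_T(\pi^{\rm ol})-J_T(\pi)\big)
&\le M+\frac1T\,\mathbb E\Big[\tfrac12\big(x_1^2-x_{T+1}^2\big)+\lambda\bar x\,\big(x'_{T+1}-x'_1\big)\Big]\\
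&\le M+\frac{5M^s}{2T}.
\end{aligned} \tag{12}
$$

Letting $T\to\infty$ gives $J(\pi^{\rm ol})\le J(\pi)+M/W$. Taking the infimum over feasible causal $\pi$ proves (6). ∎

**Proof of Corollary 1.** The derivation of (12) never used causality of $\pi$. In (10) we discarded $\frac12(1-\lambda^2)x_t^2$, and in (11) we bounded $\lambda(1-\lambda)x_tx'_\tau$ by $\lambda(1-\lambda)M^s$. Keep both terms instead. Maximizing a quadratic in $x_t$ shows that their joint contribution is

$$
(1-\lambda)\Big(\lambda x_tx'_\tau-\frac{1+\lambda}{2}x_t^2\Big)
\le\frac{\lambda^2(1-\lambda)}{2(1+\lambda)}(x'_\tau)^2
\le\widetilde M-M^u.
$$

Thus (12) holds with $\widetilde M$ in place of $M$. ∎

## Appendix B. The Role of the IID Assumption

This appendix is not part of the proof. It shows that Theorem 1 fails if the cost function may vary arbitrarily with time.

Take $\lambda=1$, $\mathcal S=[-6,6]$, $\mathcal U=[-1,1]$, $\mathcal F=\{0\}$ and $s_1=0$. Let the cost be $c_tu_t$, where $c_t$ equals $+1$ and $-1$ on alternating blocks of 12 periods, starting with $+1$. With $\overline Dg=-\underline Dg=1$, the pair $W=2$, $\Gamma=0$ satisfies (4), and $M/W=1/4$.

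OMG minimizes $(s_t+2c_t)u$. It therefore discharges when $s_t>2$ and charges when $s_t<-2$, so $|s_t|\le3$ for all $t$. Its cost over a block is, up to sign, the change in level over that block, and so is at least $-6$. Hence $J(\pi^{\rm ol})\ge-1/2$.

A competitor can move to level $-6$ during the first block and use $u_t=-c_t$ afterwards. This is feasible and has average cost $-1$. The gap is thus at least $1/2>M/W$.

The same example shows that the *pairs* $(\delta_t,p_t)$ must be i.i.d., not merely each sequence separately. Let the $\delta_t$ be independent uniform signs, let $p_t=c_t\delta_t$, and use the fixed cost function $g=p\,\delta\,u$. Each sequence is i.i.d., yet the stage cost is again $c_tu_t$.
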